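# An Elementary Proof of the Fast Excess Risk Rate for $\ell_1$ Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang, Zhang, and Jin (2017) state that an epoch based stochastic gradient method for $\ell_1$ constrained least squares reaches excess risk $\epsilon$ from $O(1/\epsilon)$ samples with high probability, assuming neither strong convexity nor a sparse optimum. We give a short proof in which (i) an induction on the faces of the $\ell_1$ ball replaces Hoffman's error bound, and (ii) a Taylor expansion of one gradient step replaces martingale concentration on shrinking balls. The theorem needs one correction, because we show that as printed it is false for very small failure probabilities. We prove it with its original parameters and constants under one additional lower bound on the length of the first epoch. This bound is necessary up to an absolute constant, and it can be dropped if the initial radius is enlarged.

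---

Fast rates in stochastic optimization are usually derived from strong convexity, which least squares lacks when the features are linearly dependent. Let $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ be a random example, and let $\mathbf w_*$ minimize the expected square loss over $\mathcal D=\{\mathbf w:\|\mathbf w\|_1\le B\}$. The excess risk of a model $\mathbf w$ is

$$f(\mathbf w)=\mathrm E[(\mathbf w^\top\mathbf x-y)^2]-\mathrm E[(\mathbf w_*^\top\mathbf x-y)^2].$$

Li et al. (2017) learn a sparse model by first driving $f$ below $\epsilon$ and then sparsifying the result. Their main theorem (their Theorem 1), which is our subject, says that the first stage needs only $O(1/\epsilon)$ samples. Any proof along their lines must explain (i) why a small excess risk forces a model to be near the optimal set, and (ii) why the gradient noise does not destroy the rate.

The standard answers use an error bound for linear systems and a martingale inequality on a sequence of shrinking Euclidean balls. We answer both questions directly from the quadratic form of the loss. For (i), the ratio of squared distance to excess risk can only grow along a ray leaving an optimal point, so it suffices to bound it on the faces of $\mathcal D$ that contain no optimal point. For (ii), the curvature term, which the usual convexity argument discards, pays for the variance of each step. Markov's inequality is then the only tail bound needed.

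The printed statement cannot be proved in all cases. The original one-epoch lemma measures progress against the nearest optimal point, which is legitimate when that point lies in the current ball. The original induction only places it within $\max(\kappa,1)$ times the radius, where $\kappa$ is the constant of Lemma 1 below. Theorem 2 turns this gap into a counterexample, and Theorem 1 gives two ways to repair the statement.

## Related Work

Epoch gradient descent and its analysis by shrinking balls are due to Hazan and Kale (2011). Xu, Lin, and Yang (2016) and Liu et al. (2018) use the same device under error bound conditions, and the latter work covers $\ell_1$ constrained least squares. Together with Li et al. (2017), these are the closest analyses we know. Harvey, Liaw, and Randhawa (2019) avoid the balls for strongly convex objectives by using a generalized Freedman inequality.

Quadratic growth of a convex quadratic over a polytope is well known. It is normally deduced from the bound of Hoffman (1952), as in (Wang and Lin, 2014; Necoara, Nesterov, and Glineur, 2015). Gutman and Peña (2018), building on Peña and Rodríguez (2015), derive it instead from facial distances and linear programming duality. Our argument compares with earlier work as follows.

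- **Similarities.** We keep the induction over epochs and the telescoping sum of Zinkevich (2003). Exponential moments were used for online-to-batch conversion by Zhang (2005). Paying for variance with curvature is an established idea (Kakade and Tewari, 2008; Liang, Rakhlin, and Sridharan, 2015; van der Hoeven, Zhivotovskiy, and Cesa-Bianchi, 2023). For the enlarged radius we bound the noise through the growth condition, as Liu et al. (2018) do for empirical risk minimization.
- **Differences.** Our proof of quadratic growth uses neither Hoffman's bound nor duality, and it never describes the optimal set by a linear system. Our noise bound does not refer to the balls, so it holds whether or not earlier epochs succeeded. The induction is then a deterministic argument about a single inequality.

## The Fast Rate without Strong Convexity

As in Li et al. (2017), the samples are independent copies of $(\mathbf x,y)$ with $\mathbf x\in[-1,1]^d$, $\|\mathbf x\|_2\le R$ and $|y|\le B$. The set $\Omega_*$ of minimizers of $f$ over $\mathcal D$ is compact and convex. We write $\mathbf w^+$ for the point of $\Omega_*$ nearest to $\mathbf w$, and put $\Delta(\mathbf w)=\|\mathbf w-\mathbf w^+\|_2$. For $\mathbf w\in\mathcal D$ and $\mathbf u\in\Omega_*$, expanding the square gives

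$$f(\mathbf w)=\mathrm E\big[((\mathbf w-\mathbf u)^\top\mathbf x)^2\big]+\nabla f(\mathbf u)^\top(\mathbf w-\mathbf u).\tag{1}$$

Both terms are nonnegative, the second because $\mathbf u$ is optimal.

**Lemma 1.** *There is a constant $\kappa>0$ such that $\Delta(\mathbf w)^2\le\kappa f(\mathbf w)$ for all $\mathbf w\in\mathcal D$.*

**Remark:** The appendix proves this from (1). Below, $\kappa$ is any constant for which the inequality holds, and we set $c=\max(\kappa,1)$ and $\bar\kappa=\max(\kappa,4)$.

We next state the algorithm and its guarantee, then show why a correction is needed, and finally note a consequence for implementation.

### Stochastic Optimization

> **Algorithm 1** (Li et al., 2017)
>
> **Input:** a budget $T$ and parameters $\eta_1,\rho_1,T_1$.
>
> Set $\mathbf w_1^1=0$, $T_k=2^{k-1}T_1$, $\eta_k=2^{1-k}\eta_1$ and $\rho_k^2=2^{1-k}\rho_1^2$.
>
> For $k=1,2,\dots$, as long as $T_1+\dots+T_k\le T$:
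>
> 1. Let $\Pi_k$ be the Euclidean projection onto $\{\mathbf w\in\mathcal D:\|\mathbf w-\mathbf w_1^k\|_2\le\rho_k\}$.
> 2. For $t=1,\dots,T_k$, draw $(\mathbf x_t^k,y_t^k)$ and set $\mathbf w_{t+1}^k=\Pi_k[\mathbf w_t^k-\eta_k(\mathbf w_t^k\cdot\mathbf x_t^k-y_t^k)\mathbf x_t^k]$.
> 3. Set $\mathbf w_1^{k+1}=\frac1{T_k}\sum_{t=1}^{T_k}\mathbf w_t^k$.
>
> **Output:** the last average, $\widehat{\mathbf w}$.

**Theorem 1.** *Let $0<\epsilon\le cB^2/2$ and $0<\delta\le1/2$. Put $m=\lfloor\log_2(cB^2/(2\epsilon)+1)\rfloor$, $\widetilde\delta=\delta/m$ and $\Lambda=\log(1/\widetilde\delta)$. Run Algorithm 1 with $\rho_1=B$, or any larger radius, and with*

$$\eta_1=\frac1{2R\sqrt{T_1}},\qquad T_1\ge\big(8cR+64R\sqrt{2\Lambda}\big)^2,\qquad T=\frac{cB^2T_1}{\epsilon}.\tag{2}$$

*If either (a) $T_1\ge1024\,\bar\kappa\Lambda$ or (b) $\rho_1\ge\kappa B/2$, then $f(\widehat{\mathbf w})\le\epsilon$ with probability at least $1-\delta$.*

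**Remark 1 (Relation to the printed statement):** The printed theorem has $\rho_1=B$ and (2), without (a) or (b). Our range of $\epsilon$ just says $m\ge1$, which is needed to define $\widetilde\delta$, and we read "high probability" as $\delta\le1/2$. Theorem 1 gives the printed statement with no additional hypothesis in each of the following cases.

- $\kappa\le2$, by (b). This includes the range $\kappa\le1$, in which the gap described above does not arise.
- $\bar\kappa\le8R^2$, by (a), since (2) gives $T_1\ge8192R^2\Lambda$.
- $R\ge1$ and $\widetilde\delta\ge e^{-8R^4}$, for every $\kappa$. For $\kappa\le4$ this is the previous case. For $\kappa>4$, (2) and the AM–GM inequality give $T_1\ge2048\kappa R^2\sqrt{2\Lambda}\ge1024\kappa\Lambda$.

With the generic bound $R=\sqrt d$, the last case covers every $\widetilde\delta\ge e^{-8d^2}$.

**Remark 2 (Dependence on $\kappa$):** The proof of (a) needs only $T_1\ge\max(64\bar\kappa^2R^2,1024\bar\kappa\Lambda)$, and it gives excess risk at most $B^2/(\bar\kappa2^k)$ after $k$ epochs. For $\epsilon<B^2/\bar\kappa$, one can therefore stop after $O(B^2(cR^2+\Lambda)/\epsilon)$ samples. The budget in (2) has order at least $B^2(c^3R^2+cR^2\Lambda)/\epsilon$.

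### Necessity of a Correction

**Theorem 2.** *For every $\kappa\ge2$ there is a distribution with $d=B=R=1$, satisfying Lemma 1 with this $\kappa$, on which Algorithm 1 with $\rho_1=B$ has*

$$\Pr\Big(f(\widehat{\mathbf w})>\frac1{64\kappa}\Big)\ge e^{-30T_1/\kappa},$$

*whatever the step size and the number of epochs.*

**Remark:** A general guarantee with $\rho_1=B$ therefore requires $T_1\ge\frac{\kappa}{30}\log(1/\delta)$. For $\delta\le1/m$, this is condition (a) up to an absolute constant. For an explicit counterexample to the printed theorem, take $\kappa=10^6$, $\epsilon=1/(64\kappa)$, $\delta=e^{-\kappa^2}$ and $T_1=10^4\kappa^2$. Then $m=44$ and $T_1$ satisfies (2), but the failure probability is at least $e^{-0.3\kappa^2}>\delta$.

### Implementation

Case (b) allows $\rho_1=\infty$. The Euclidean balls can thus be removed from the algorithm without changing (2), along with the bisection search that Li et al. (2017) use to project onto an intersection of two balls. Each step then needs one projection onto the $\ell_1$ ball (Duchi et al., 2008).

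## Main Analysis

### Proof of Theorem 1

Dividing $y,\mathbf w,\rho_1$ by $B$ and $\epsilon$ by $B^2$ leaves $\kappa$ and the step sizes unchanged, so we assume $B=1$. We use one inequality about a single step, whose proof is in the appendix.

**Lemma 2.** *Let $B=1$, $\mathbf w\in\mathcal D$, $\mathbf u\in\Omega_*$ and $0\le\beta\le1/16$. Put $r=\mathbf w^\top\mathbf x-y$, $a=(\mathbf w-\mathbf u)^\top\mathbf x$ and $Y=2ra-\beta r^2$. Then*

$$\mathrm E\exp\Big(\frac{\frac78f(\mathbf w)-2\beta-Y}{32}\Big)\le1.$$

The algorithm completes $\lfloor\log_2(c/\epsilon+1)\rfloor\in\{m,m+1\}$ epochs, and $c\,2^{-m}/4<\epsilon$. It therefore suffices to show that, with probability at least $1-\delta$,

$$f(\mathbf w_1^{k+1})\le\frac c4\,2^{-k}\qquad(1\le k\le m+1).\tag{3}$$

This also covers stopping after exactly $m$ epochs. Since $2\Lambda\ge1$, condition (2) gives $\sqrt{T_1}\ge8(c+8)R\ge8\bar\kappa R$.

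**Case (a).** Let $\mathbf u_k=(\mathbf w_1^k)^+$. Let $Y_t^k$ be the variable $Y$ formed from $\mathbf w_t^k$, $\mathbf u_k$, the sample $(\mathbf x_t^k,y_t^k)$ and $\beta=\eta_kR^2$. Note that $\beta\le1/16$ and $2\beta T_k=R\sqrt{T_1}$.

Both $\mathbf w_t^k$ and $\mathbf u_k$ are determined by earlier samples. Hence the product over $t=1,\dots,T_k$ of the exponentials in Lemma 2 has expectation at most 1. By Markov's inequality,

$$\frac78\sum_{t}f(\mathbf w_t^k)\le\sum_{t}Y_t^k+R\sqrt{T_1}+64\Lambda\tag{4}$$

fails with probability at most $e^{-2\Lambda}=\widetilde\delta^2$. As $(m+1)\widetilde\delta^2\le\delta$, we may assume that (4) holds for all $k\le m+1$.

We now show by induction that $\Delta(\mathbf w_1^k)^2\le2^{1-k}$. For $k=1$ this says $\|\mathbf u_1\|_2\le1$, which holds because $\mathbf u_1\in\mathcal D$. If the claim holds for $k$, then $\mathbf u_k$ belongs to the convex set onto which $\Pi_k$ projects. Projection therefore does not increase the distance to $\mathbf u_k$, and expanding the square gives

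$$\|\mathbf w_{t+1}^k-\mathbf u_k\|_2^2\le\|\mathbf w_t^k-\mathbf u_k\|_2^2-\eta_kY_t^k.$$

Summing over $t$ yields $\sum_tY_t^k\le2^{1-k}/\eta_k=2R\sqrt{T_1}$. By the convexity of $f$ and (4),

$$\frac78\,T_kf(\mathbf w_1^{k+1})\le3R\sqrt{T_1}+64\Lambda\le\Big(\frac38+\frac1{16}\Big)\frac{T_1}{\bar\kappa}.$$

That is, $f(\mathbf w_1^{k+1})\le2^{-k}/\bar\kappa$. This implies (3), and by Lemma 1 it also gives $\Delta(\mathbf w_1^{k+1})^2\le2^{-k}$, which closes the induction. ∎

**Case (b).** The same argument proves the alternative repair once the constants in Lemma 2 are changed. Applying (1) to $\mathbf w^+$ shows that $\mathbf u^\top\mathbf x=(\mathbf w^+)^\top\mathbf x$ almost surely. Hence $|2ra|\le4R\Delta(\mathbf w)\le4R\sqrt{cf(\mathbf w)}$. By convexity, $\mathrm E[2ra]=\nabla f(\mathbf w)^\top(\mathbf w-\mathbf u)\ge f(\mathbf w)$.

The lemma of Hoeffding (1963) states that $\mathrm Ee^{-\lambda Z}\le\exp(-\lambda\mathrm EZ+\lambda^2M^2/2)$ whenever $|Z|\le M$ almost surely. Taking $Z=2ra\le Y+4\beta$ and $\lambda=1/(64cR^2)$, we obtain

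$$\mathrm E\exp\Big(\frac{\frac78f(\mathbf w)-4\beta-Y}{64cR^2}\Big)\le1.$$

So (4) holds, with the same probability, when its last two terms are replaced by $2R\sqrt{T_1}+128cR^2\Lambda$.

Put $q=\max(1,\kappa/2)\le\rho_1$ and take $\Delta(\mathbf w_1^k)^2\le q^22^{1-k}$ as the induction hypothesis. Telescoping now gives $\sum_tY_t^k\le2q^2R\sqrt{T_1}$. Using $q^2+1\le c(c+8)/4$, $\sqrt{T_1}\ge8(c+8)R$ and $T_1\ge8192R^2\Lambda$, we get

$$\frac78\,T_kf(\mathbf w_1^{k+1})\le2(q^2+1)R\sqrt{T_1}+128cR^2\Lambda\le\Big(\frac1{16}+\frac1{64}\Big)cT_1.$$

Thus $f(\mathbf w_1^{k+1})\le\frac5{28}c\,2^{-k}$, which implies (3). Lemma 1 closes the induction because $\kappa c/4\le q^2$. ∎

### Proof of Theorem 2

Let $x=y=1$ with probability $1/\kappa$, and $x=y=0$ otherwise. Then $f(w)=(1-w)^2/\kappa$ and $\Omega_*=\{1\}$, so Lemma 1 holds with equality.

With probability $(1-1/\kappa)^{15T_1}\ge e^{-30T_1/\kappa}$, the first $15T_1$ samples are all zero. On this event the iterate stays at $0$ for the first four epochs, or for all epochs if there are fewer. Each later epoch $k$ moves the center by at most $\rho_k$, so

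$$|\widehat w|\le\sum_{k\ge5}2^{(1-k)/2}=\frac{2+\sqrt2}4<\frac78.$$

Hence $f(\widehat w)>1/(64\kappa)$. ∎

## Conclusions

The $O(1/\epsilon)$ sample complexity of $\ell_1$ constrained least squares follows from an induction on faces, a Taylor expansion and Markov's inequality. The shrinking balls are needed neither in the analysis nor in the algorithm. With initial radius $B$, they force a first epoch of length at least of order $\kappa\log(1/\delta)$, a term that the printed theorem omits. Our argument does not address the question of Li et al. (2017) whether a sparse optimum permits logarithmic dependence on the dimension at the same rate.

## Appendix

### Proof of Lemma 1

The polytope $\mathcal D$ has finitely many faces, among which we count $\mathcal D$ itself. On a face disjoint from $\Omega_*$, the ratio $\Delta^2/f$ is continuous, and so it is bounded by compactness. Choose $\kappa>0$ with $\Delta^2\le\kappa f$ on all such faces. We show by induction on dimension that this inequality holds on every face.

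Let $F$ be a face containing some $\mathbf u\in\Omega_*$, and let $\mathbf w\in F$. If $\mathbf w=\mathbf u$ there is nothing to prove, which settles dimension zero. Otherwise the ray from $\mathbf u$ through $\mathbf w$ leaves $F$ at a point $\mathbf v$ of a face of lower dimension, and $\mathbf w=\mathbf u+t(\mathbf v-\mathbf u)$ with $0<t\le1$.

In passing from $\mathbf v$ to $\mathbf w$, the two nonnegative terms of (1) are multiplied by $t^2$ and $t$. Hence $f(\mathbf w)\ge t^2f(\mathbf v)$. The point $\mathbf u+t(\mathbf v^+-\mathbf u)$ lies in $\Omega_*$ by convexity, so $\Delta(\mathbf w)\le t\Delta(\mathbf v)$. Therefore

$$\Delta(\mathbf w)^2\le t^2\Delta(\mathbf v)^2\le\kappa t^2f(\mathbf v)\le\kappa f(\mathbf w).\qquad∎$$

### Proof of Lemma 2

Write $f=f(\mathbf w)$. Since $r-a=\mathbf u^\top\mathbf x-y$, we have

$$\mathrm E[2ra-a^2]=\mathrm E[r^2-(r-a)^2]=f.$$

Since $\mathbf u$ is no worse than the model $0$, we also have $\mathrm E[r^2]\le f+\mathrm E[y^2]\le f+1$. From $|r|,|a|\le2$ we get $|Y|\le9$ and

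$$Y^2\le4(2a-\beta r)^2\le32(a^2+\beta r^2).$$

Consequently

$$\mathrm E\Big[Y-\frac{Y^2}{32}\Big]\ge\mathrm E[2ra-a^2]-2\beta\,\mathrm E[r^2]\ge\frac78f-2\beta.$$

Apply $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to $z=Y/32$. This gives

$$\mathrm Ee^{-Y/32}\le1-\frac{\frac78f-2\beta}{32}\le\exp\Big(-\frac{\frac78f-2\beta}{32}\Big).\qquad∎$$
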